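\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newenvironment{proof}[1][Proof]{\noindent{\bf #1:}}{\hfill\rule{7pt}{7pt}\medskip}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\C}{{\cal C}}
\newcommand{\N}{{\cal N}}
\newcommand{\D}{{\cal D}}
\newcommand{\E}{{\bf E}}

\title{Quantum versus Classical Learnability: Elementary Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Servedio and Gortler proved that quantum and classical learners have
polynomially related sample complexities, both in exact learning from
membership queries and in PAC learning. We give short, self-contained
proofs of both theorems. For exact learning, a single recurrence, obtained
by removing the first query of a quantum algorithm, replaces the two
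separate lower bound methods used in earlier proofs. It shows that $T$
quantum queries to a concept on $n$ bits can be replaced by $400(n+4)T^3$
deterministic queries, which is optimal up to a constant factor. For PAC
learning we give a direct simulation: the classical learner runs the
quantum learner on the superposition of its own sample. The analysis makes
no use of the Vapnik-Chervonenkis dimension.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

A quantum algorithm can need exponentially fewer queries than a classical
one to decide a promise problem about an unknown function. Servedio and
Gortler \cite{SG00,SG04} discovered that no such gap occurs when the task
is to {\em learn} the function. They proved this for Angluin's model of
exact learning from membership queries \cite{Angluin88}, and for Valiant's
PAC model \cite{Valiant84} with the quantum examples of Bshouty and Jackson
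\cite{BJ99}.

Their proof for exact learning combines a greedy classical algorithm with
two quantum lower bounds. One comes from the hybrid method \cite{BBBV97},
and the other from the polynomial method \cite{BBC98} together with a rank
bound for diagonally dominant matrices. The shortest later treatment we
know of, in the survey of Arunachalam and de Wolf
\cite[Section 4.1.1]{AW17}, derives the two bounds from Ambainis's
adversary theorem \cite{Ambainis02} and from Holevo's theorem.
Arunachalam et al.\ \cite{ACL21} use the spectral adversary method, and
gain a logarithmic factor when the classical learner may be randomized.

For PAC learning, the proofs we know of all have two halves. The first
bounds quantum sample complexity from below in terms of the
Vapnik-Chervonenkis (VC) dimension. This has been done with polynomials and
codes \cite{SG00}, with the hybrid method \cite{AS05}, with the pretty good
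measurement \cite{AW18}, and with quantum entropy \cite{AW18,HNS23}. The
second half is the classical theorem that small VC dimension implies
learnability \cite{BEHW89}.

How much of this machinery do the two equivalences require? We show that
the triangle inequality, the Cauchy-Schwarz inequality and averaging are
enough.

\subsection{The results}

We prove the two main theorems of \cite{SG00} in the following explicit
forms.

\begin{theorem}\label{thm:exact}
If a set of concepts over $\{0,1\}^n$ can be learned exactly with $T$
quantum membership queries, then a deterministic algorithm learns it with
at most $400(n+4)T^3$ classical membership queries. Consequently, the same
concept classes are exact learnable with polynomially many queries in the
quantum and classical models.
\end{theorem}

This is the full $O(nT^3)$ bound of \cite{SG04}, which Arunachalam, Gilani
and Mande \cite{AGM26} have recently shown to be tight. Our proof keeps the
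greedy algorithm, but its entire quantum part is one recurrence
(Lemma~\ref{lem:remove}). The recurrence comes from estimating one error
term in two ways, each of which takes a line.

\begin{theorem}\label{thm:pac}
A quantum PAC learner with sample complexity $T(n,\epsilon,\delta)$ can be
converted into a classical PAC learner for the same class with sample
complexity at most
$$
1+\frac{10}{\epsilon\delta}\;
T\Bigl(n,\frac{\epsilon\delta}{10},\frac{\epsilon\delta}{10}\Bigr).
$$
Consequently, the same concept classes are PAC learnable with polynomially
many examples in the quantum and classical models.
\end{theorem}

Here we need neither half of the usual proof. A classical learner knows the
quantum example for the empirical distribution of its own sample, so it can
simulate the quantum learner on that distribution. Changing one sample
point barely moves this quantum state. The hypothesis is therefore almost
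as good on a new point as on a point of the sample.

Neither proof relies on any cited result. The theorems themselves are
known, and our contribution is the arguments. The ideas they borrow are
credited in Sections~\ref{sec:exactdisc} and~\ref{sec:pacdisc}.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the models. Theorem~\ref{thm:exact} is
proved in Section~\ref{sec:exact} and Theorem~\ref{thm:pac} in
Section~\ref{sec:pac}; these two sections are independent.
Appendix~\ref{sec:vc}, which neither proof needs, recovers the VC dimension
bound of \cite{SG00} in its later, sharper form.

\section{Preliminaries}\label{sec:prelim}

A {\em concept} is a function $c:\{0,1\}^n\to\{0,1\}$, and a {\em concept
class} $\C$ specifies a set $C_n$ of such functions for each $n$. We fix
$n$ and write $C=C_n$ and $N=2^n$. A learner knows $C$ and has oracle
access to an unknown {\em target} $c\in C$. It outputs a {\em hypothesis}
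$h:\{0,1\}^n\to\{0,1\}$, encoded as a circuit; a malformed output is read
as the constant $0$.

The {\em sample complexity} of a learner is its worst-case number of oracle
calls, and no other resource is counted. In particular, a classical or
quantum learner may use an arbitrary procedure for each value of its
parameters. The same convention is implicit in \cite{SG00}, where the
classical learners consult the arbitrary set $C_n$.

\subsection{Classical Exact Learning}

A {\em membership query} at a point $x$ returns $c(x)$. An {\em exact
learner} for $C$ must output $h=c$ with probability at least $2/3$,
whichever $c\in C$ is the target. In this model ``polynomially many'' means
poly$(n)$.

\subsection{Classical PAC Learning}

An {\em example} is a pair $(x,c(x))$, where $x$ is drawn afresh from an
unknown distribution $\D$ on $\{0,1\}^n$. The {\em error} of $h$ is
$\Pr_{x\sim\D}[h(x)\ne c(x)]$. Given $0<\epsilon,\delta<1$, a {\em PAC
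learner} for $C$ must achieve error at most $\epsilon$ with probability at
least $1-\delta$, for every $c\in C$ and every $\D$. In this model
``polynomially many'' means poly$(n,1/\epsilon,1/\delta)$, as in
\cite{SG00}.

\subsection{Quantum Networks}

A {\em quantum network} with $T$ queries starts in the state
$\ket{0\cdots0}$ and applies
$$
U_0,\;O,\;U_1,\;\dots,\;O,\;U_T,
$$
where $O$ is the oracle gate and the $U_t$ are arbitrary unitaries that do
not depend on the oracle. It then measures in the computational basis and
reads its output from the result. If the final state is $\psi$, an event
has probability $\|P\psi\|^2$, where $P$ projects onto the basis states
that make up the event. Norms are Euclidean. We will use the fact that a
product of projections and unitaries is a {\em contraction}, that is, a
linear map that never increases the norm.

\section{Exact Learning with Quantum Queries}\label{sec:exact}

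\subsection{The Quantum Membership Oracle}

The oracle gate for a concept $c$ is
$O_c\ket{x,b,y}=\ket{x,b\oplus c(x),y}$, where $x$ is the query, $b$ is the
answer bit and $y$ is workspace. A network {\em identifies} $c$ if, when
run with $O_c$, it outputs $h=c$. It is a {\em quantum exact learner} for
$C$ if it identifies each $c\in C$ with probability at least $2/3$.

\subsection{A Lower Bound Based on Removing the First Query}

For a nonempty set $V$ of concepts, define
$$
w_T(V)=\sup_{\N}\Bigl(\sum_{c\in V}\Pr[\N\mbox{ identifies }c]\Bigr)^{1/2},
\qquad
k(V)=\max_{x}\,\min_{b\in\{0,1\}}\bigl|\{c\in V: c(x)=b\}\bigr|,
$$
where $\N$ ranges over all networks with $T$ queries. Thus $w_T(V)^2$
measures how many members of $V$ can be identified with $T$ quantum
queries, and $k(V)$ is the number that the best classical query is sure to
rule out.

\begin{lemma}\label{lem:remove}
Fix $V$, and write $w_T=w_T(V)$ and $k=k(V)$. Then $w_0\le1$, and for
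$T\ge1$,
$$
w_T\;\le\;w_{T-1}+2\min\bigl\{\sqrt{k},\;\sqrt{N}\,w_{T-1}\bigr\}.
$$
\end{lemma}

\begin{proof}
With no queries the output distribution does not depend on $c$, so
$w_0\le1$.

Now fix a network with $T\ge1$ queries. Let $\phi=U_0\ket{0\cdots0}$, and
let $P_c$ be the projection for the event $h=c$. The network identifies $c$
with probability $\|A_cO_c\phi\|^2$, where the contraction
$$
A_c=P_c\,(U_TO_c)\cdots(U_2O_c)\,U_1
$$
describes everything after the first query. Preparing a fixed unit vector
and then running this part of the computation is a network with $T-1$
queries. By scaling, every vector $v$ that does not depend on $c$ satisfies
\begin{equation}\label{eq:rest}
\sum_{c\in V}\|A_cv\|^2\le w_{T-1}^2\,\|v\|^2.
\end{equation}

Let $f$ be the pointwise majority of $V$, with ties broken arbitrarily. At
each point, at most $k$ members of $V$ disagree with $f$. Put $u=O_f\phi$
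and write $u=\sum_xu_x$, where $u_x$ is the component of $u$ whose query
register holds $x$. Let $X$ flip the answer bit, and put $v_x=Xu_x-u_x$.
Then
$$
O_c\phi=u+e_c,\qquad\mbox{where}\quad e_c=\sum_{x:\,c(x)\ne f(x)}v_x.
$$
The vectors $v_x$ do not depend on $c$, they are mutually orthogonal, and
$\sum_x\|v_x\|^2\le4\sum_x\|u_x\|^2=4$. The triangle inequality for the
tuples $(A_cu)_{c\in V}$ and $(A_ce_c)_{c\in V}$, together with
(\ref{eq:rest}) for $u$, gives
$$
\Bigl(\sum_{c\in V}\|A_cO_c\phi\|^2\Bigr)^{1/2}
\le w_{T-1}+\Bigl(\sum_{c\in V}\|A_ce_c\|^2\Bigr)^{1/2}.
$$
We bound the last sum in two ways. Since $A_c$ is a contraction and the
$v_x$ are orthogonal,
$$
\sum_{c\in V}\|A_ce_c\|^2
\le\sum_{c\in V}\;\sum_{x:\,c(x)\ne f(x)}\|v_x\|^2\le4k.
$$
Since $e_c$ has at most $N$ terms, Cauchy-Schwarz and (\ref{eq:rest}) for
each $v_x$ give
$$
\sum_{c\in V}\|A_ce_c\|^2
\le N\sum_x\sum_{c\in V}\|A_cv_x\|^2\le4Nw_{T-1}^2.
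$$
Taking the supremum over networks proves the lemma.
\end{proof}

\subsection{The Equivalence for Exact Learning}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Suppose that $C$ has a quantum exact learner with $T$ queries. Then
$w_T(V)^2\ge2|V|/3$ for every nonempty $V\subseteq C$. Iterating each half
of Lemma~\ref{lem:remove}, and using $1+2\sqrt N\le3\sqrt N$, we get
\begin{equation}\label{eq:both}
\sqrt{2|V|/3}\;\le\;
\min\bigl\{\,1+2T\sqrt{k(V)},\;\;(3\sqrt N)^T\,\bigr\}.
\end{equation}
We may assume $|C|\ge2$, which forces $T\ge1$. The second bound in
(\ref{eq:both}) gives $|C|\le\frac32(9N)^T\le2^{(n+4)T}$. When $|V|\ge2$,
the first gives
$$
2T\sqrt{k(V)}\ge\bigl(\sqrt{2/3}-\sqrt{1/2}\,\bigr)\sqrt{|V|}
\ge\frac{\sqrt{|V|}}{10},
\qquad\mbox{so}\qquad k(V)\ge\frac{|V|}{400T^2}.
$$

The classical learner maintains the set $V$ of concepts in $C$ that agree
with all answers so far. While $|V|\ge2$, it queries a point attaining the
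maximum in $k(V)$, and either answer removes at least $k(V)$ concepts. If
it made $q=400(n+4)T^3$ queries, we would have
$$
|V|\le|C|\Bigl(1-\frac1{400T^2}\Bigr)^{q}\le2^{(n+4)T}e^{-(n+4)T}<1.
$$
This is impossible, because the target always stays in $V$. So the learner
stops earlier, with $V=\{c\}$, and outputs $c$.

For the other direction of the equivalence, a quantum network can run a
classical learner, using one oracle gate for each classical query.
\end{proof}

\subsection{Discussion}\label{sec:exactdisc}

The greedy learner is standard \cite{BCG96,Hegedus95}. Its use here, the
comparison with the majority concept, and the bounds on $k(V)$ and $|C|$
(up to constants) are due to Servedio and Gortler \cite{SG00}. Farhi et
al.\ \cite{FGGS99} had earlier obtained a sharper bound on $|C|$ by
counting dimensions.

The first estimate in Lemma~\ref{lem:remove} is one step of the hybrid
argument of Bennett et al.\ \cite{BBBV97}, with squares summed over targets
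as in \cite{BBHT98}. The Cauchy-Schwarz step in the second is familiar from
the fact that inserting a measurement with $N$ outcomes lowers a
probability by a factor of at most $N$ (see \cite{BZ13}). Jain and Zhang
\cite{JZ11} remove queries one at a time from classical decision trees.

The simplification comes from inducting on $w_T$, the best performance of
{\em any} network, instead of following the state of one network through
time. The induction hypothesis (\ref{eq:rest}) then applies to the error
vectors $v_x$ as well as to the main term $u$. As a result the bound on
$|C|$, which previously needed its own argument by polynomials, dimension
or entropy, costs one more line in the proof of the bound on $k(V)$.

\section{PAC Learning with Quantum Examples}\label{sec:pac}

\subsection{Quantum Examples}

The {\em quantum example} \cite{BJ99} for a concept $c$ and a distribution
$\D$ is the unit vector
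$$
\psi_{c,\D}=\sum_x\sqrt{\D(x)}\,\ket{x,c(x)}.
$$
A network with $T$ examples applies a fixed unitary to
$\psi_{c,\D}^{\otimes T}\otimes\ket{0\cdots0}$ and measures. A {\em quantum
PAC learner} consists of one such network for each $(n,\epsilon,\delta)$,
and must meet the same accuracy requirement as a classical PAC learner. The
only property of these networks that we need is the following standard one.

\begin{fact}\label{fact:close}
Let $\psi,\psi'$ be quantum examples with
$\langle\psi,\psi'\rangle\ge1-\alpha$, where $0\le\alpha\le1$. Let $p,p'$
be the probabilities of the same event when a network with $T$ examples is
run on $\psi$ and on $\psi'$. Then $|\sqrt{p'}-\sqrt p|\le\sqrt{2T\alpha}$,
and hence $p'\le2p+4T\alpha$.
\end{fact}

\begin{proof}
We have $\sqrt p=\|A\psi^{\otimes T}\|$ and
$\sqrt{p'}=\|A(\psi')^{\otimes T}\|$ for one contraction $A$. By the
triangle inequality,
$$
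(\sqrt{p'}-\sqrt p)^2\le\|(\psi')^{\otimes T}-\psi^{\otimes T}\|^2
\le2-2(1-\alpha)^T\le2T\alpha.
$$
The second claim follows from $(a+b)^2\le2a^2+2b^2$.
\end{proof}

\subsection{A Simulation Based on the Empirical Distribution}

\begin{lemma}\label{lem:sim}
Suppose that a network $\N$ with $T$ examples has expected error at most
$\eta$ for every $c\in C$ and every distribution. Then for each $m\ge1$
there is a classical learner with $m$ examples whose expected error is at
most $2\eta+4T/m$ for every $c\in C$ and every distribution.
\end{lemma}

\begin{proof}
For $S=(x_1,\dots,x_m)$, let $\D_S(x)=|\{i:x_i=x\}|/m$. The classical
learner draws a sample $S$ with its labels. These determine the vector
$\psi_{c,\D_S}$. The learner calculates the output distribution of $\N$ on
$T$ copies of this vector, and draws its hypothesis $h$ from that
distribution.

Fix $c$ and $\D$, and let $\ell(S,x)$ be the probability that
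$h(x)\ne c(x)$ when the sample is $S$. The guarantee for $\N$, applied to
the distribution $\D_S$, says that $\frac1m\sum_i\ell(S,x_i)\le\eta$ for
every $S$. Draw $x_1',x_1,\dots,x_m$ independently from $\D$. Since $\D_S$
ignores the order of $S$, all the terms $\ell(S,x_i)$ have the same
expectation, and so
$$
\E[\ell(S,x_1)]\le\eta.
$$
Let $S'=(x_1',x_2,\dots,x_m)$. This is a sample from $\D$ that is
independent of $x_1$, so the expected error of the classical learner is
exactly $\E[\ell(S',x_1)]$. As $S$ and $S'$ share $m-1$ entries,
$$
\langle\psi_{c,\D_S},\psi_{c,\D_{S'}}\rangle
=\sum_x\sqrt{\D_S(x)\D_{S'}(x)}
\ge\sum_x\min\{\D_S(x),\D_{S'}(x)\}\ge1-\frac1m.
$$
For each fixed $S$ and $S'$, Fact~\ref{fact:close} applied to the event
$h(x_1)\ne c(x_1)$ gives $\ell(S',x_1)\le2\ell(S,x_1)+4T/m$. Taking
expectations completes the proof.
\end{proof}

\subsection{The Equivalence for PAC Learning}

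\begin{proof}[Proof of Theorem~\ref{thm:pac}]
Take the quantum learner with both parameters equal to $\epsilon\delta/10$,
and let $T$ be its number of examples. Its expected error is at most
$\epsilon\delta/5$. With $m=\lfloor10T/(\epsilon\delta)\rfloor+1$,
Lemma~\ref{lem:sim} gives a classical learner with expected error at most
$4\epsilon\delta/5$. By Markov's inequality, its error exceeds $\epsilon$
with probability at most $4\delta/5$. (The remaining $\delta/5$ allows the
output probabilities to be rounded so that finitely many fair coins
suffice.)

For the other direction of the equivalence, measuring a quantum example
produces a classical one.
\end{proof}

\subsection{Discussion}\label{sec:pacdisc}

Running a PAC learner on the empirical distribution of a sample is an old
device \cite{PV88}. Exchanging one sample point is the standard way to show
that a stable algorithm generalizes; see Bousquet and Elisseeff
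\cite{BE02}. What joins the two here is that {\em every} network with
$T\ll m$ examples is stable when it is run on an empirical superposition.
We are not aware of an earlier proof of Theorem~\ref{thm:pac} along these
lines.

The argument also shows why the quantum learner must work for all
distributions: its guarantee is invoked for $\D_S$, and never for $\D$.
Nothing follows for learners designed for a single distribution, such as
the DNF learner of \cite{BJ99}.

\section{Conclusion and Open Questions}

Both proofs hand a quantum algorithm a state that is already known in place
of one that is not, and bound the effect by the triangle inequality. For
exact learning this gives the optimal deterministic simulation. For PAC
learning, the optimal quantum and classical sample complexities are known
to agree up to a constant factor \cite{AW18}, whereas the simulation in
Theorem~\ref{thm:pac} loses factors polynomial in $1/\epsilon$ and
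$1/\delta$. It would be interesting to find a direct simulation that loses
only a constant.

\appendix

\section{The Bound in Terms of VC Dimension}\label{sec:vc}

A set of points is {\em shattered} by $C$ if each of its labelings agrees
with some concept in $C$. The VC dimension $d$ of $C$ is the largest size
of a shattered set. On the way to their PAC theorem, Servedio and Gortler
show that $\Omega(d/n)$ quantum examples are needed when $\epsilon=1/10$
and $\delta=1/3$. The optimal dependence $\Omega(d/\epsilon)$ is due to
Arunachalam and de Wolf \cite{AW18}. It too follows from
Fact~\ref{fact:close}, using the distribution of Ehrenfeucht et al.\
\cite{EHKV89} and Assouad's method of changing one label at a time
\cite{Assouad83}.

\begin{theorem}\label{thm:vc}
Let $C$ have VC dimension $d\ge2$. A quantum PAC learner for $C$ with
$\epsilon\le1/10$ and $\delta\le1/3$ uses $T\ge(d-1)/(2000\epsilon)$
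examples.
\end{theorem}

\begin{proof}
Let $r=d-1$ and let $\{x_0,\dots,x_r\}$ be shattered. Give $x_0$
probability $1-10\epsilon$, and each other $x_i$ probability
$10\epsilon/r$. For $a\in\{0,1\}^r$, choose $c_a\in C$ with $c_a(x_0)=0$
and $c_a(x_i)=a_i$ for $1\le i\le r$. Let $p(a,i)$ be the probability that
$h(x_i)\ne a_i$ when the target is $c_a$.

A hypothesis with error at most $\epsilon$ is wrong on at most a tenth of
$x_1,\dots,x_r$. So for each $a$, the average of $p(a,i)$ over $i$ is at
most $\frac23\cdot\frac1{10}+\frac13=\frac25$. Averaging over $a$ as well,
we find $a$ and $a'$, differing in a single coordinate $i$, with
$p(a,i)+p(a',i)\le\frac45$. The event $h(x_i)\ne a_i$ has probability
$p=p(a,i)$ under $c_a$ and $p'=1-p(a',i)\ge p+\frac15$ under $c_{a'}$. The
two quantum examples have inner product $1-10\epsilon/r$, so
Fact~\ref{fact:close} gives
$$
\frac15\le p'-p\le2(\sqrt{p'}-\sqrt p)\le2\sqrt{20\epsilon T/r}.
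$$
Hence $T\ge r/(2000\epsilon)$.
\end{proof}

In particular $d\le1+200\,T(n,\frac1{10},\frac13)$. Blumer et al.\
\cite{BEHW89} show that
$O(\frac1\epsilon\log\frac1\delta+\frac d\epsilon\log\frac1\epsilon)$
classical examples suffice to PAC learn a class of VC dimension $d$.
Substituting for $d$ recovers the quantitative PAC bound implicit in
\cite{SG00}, without its factor of $n$.

\end{document}
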